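# A Short Proof of the Boundedness of Eight Modified Multiplicative Updates for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for nonnegative matrix factorization are often modified so that no entry falls below a positive constant $\epsilon$. A theorem of Katayama, Takahashi and Takeuchi states that eight such rules generate bounded sequences from any initial matrices with entries at least $\epsilon$. Their argument combines a lemma on scalar recursions with a separate estimate for each rule. In this paper, we replace both with one comparison, which shows that a single explicit box is invariant under all eight rules. No entry ever exceeds the larger of the largest initial entry and the largest data entry divided by $\epsilon$.**

## I. Introduction

Given a matrix $\boldsymbol{X}\in\mathbb{R}_+^{m\times n}$, where $\mathbb{R}_+=[0,\infty)$, nonnegative matrix factorization (NMF) seeks $\boldsymbol{W}\in\mathbb{R}_+^{m\times r}$ and $\boldsymbol{H}\in\mathbb{R}_+^{r\times n}$ with $\boldsymbol{X}\approx\boldsymbol{WH}$. A standard method is the multiplicative update of Lee and Seung [1], which Yang and Oja [2] extended to many error functions. The denominators in these updates can vanish on the boundary of the domain. The modification of Gillis and Glineur [3] avoids this by keeping all entries at or above a constant $\epsilon>0$. For Euclidean distance, Takahashi and Hibi [4] derived the global convergence of the modified update from Zangwill's theorem [5], which requires the iterates to stay in a compact set.

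Katayama, Takahashi and Takeuchi [6, Theorem 1] addressed this requirement for eight of the rules in [2]. For each rule they give a chain of inequalities that bounds the unmodified update of $W_{ik}$ by $cW_{ik}^{\nu}$, where $c>0$ and $\nu<1$ depend on the rule. They then study the resulting scalar recursion by a case analysis. Takahashi *et al.* [7] later gave a unified convergence analysis. To our recollection, its boundedness step rests on an estimate of the same type. Another route is to show that the objective does not increase and has bounded level sets. See [8] for regularized NMF, [9] for block majorization methods, and [10] for a recent general descent theorem. That route needs auxiliary functions that majorize the objective.

The purpose of this paper is to prove the whole theorem of [6] without power estimates, scalar recursions or auxiliary functions. We use the fact that each multiplier is a nondecreasing function of the *data*. It is therefore enough to evaluate it when the data are a multiple of $\boldsymbol{WH}$, and there all the sums cancel. The resulting bound is independent of the rule, its parameters and the matrix sizes.

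The ingredients have precedents. The inequality $(\boldsymbol{WH})_{ij}\ge W_{ik}H_{kj}\ge\epsilon W_{ik}$ is taken from [6]. Cichocki, Cruces and Amari [11] interpreted the multipliers of their updates through weighted means of the ratios $X_{ij}/(\boldsymbol{WH})_{ij}$, and Lemma 1 below is the elementary fact that such a mean is at most its largest term. Combining monotonicity with scaling is also a familiar way to control positive iterations, for example in [12]. Our contribution is to use these facts to obtain a common invariant box, an argument that we have not seen in the NMF literature.

## II. Modified Multiplicative Updates

Let $\epsilon>0$ and $\boldsymbol{X}\in\mathbb{R}_+^{m\times n}$, and suppose that all entries of $\boldsymbol{W}$ and $\boldsymbol{H}$ are at least $\epsilon$. To describe the update of an entry $W_{ik}$, we write

$$x_j=X_{ij},\qquad y_j=(\boldsymbol{WH})_{ij},\qquad h_j=H_{kj}\qquad (j=1,\dots,n),$$

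so that $x_j\ge0$, $y_j>0$ and $h_j>0$. The modified update is

$$W_{ik}^{\text{new}}=\max(\epsilon,\;W_{ik}\,g^{\eta}), \tag{1}$$

with $g$ and $\eta$ given in Table I. These are the first eight rules of [6, Table I], with the matrix products written as sums. In every row,

$$0<\eta\le1. \tag{2}$$

TABLE I. THE EIGHT UPDATE RULES. IN RULE 8, $q_j=\alpha(\alpha-1)y_j^{\alpha-2}+\beta(1-\beta)y_j^{\beta-2}>0$.

| Objective | $g$ | $\eta$ |
|---|---|---|
| 1) Euclidean distance | $\dfrac{\sum_j x_jh_j}{\sum_j y_jh_j}$ | $1$ |
| 2) I-divergence | $\dfrac{\sum_j (x_j/y_j)h_j}{\sum_j h_j}$ | $1$ |
| 3) Dual I-divergence (also $\alpha$-divergence with $\alpha=0$) | $\exp\left(\dfrac{\sum_j h_j\ln(x_j/y_j)}{\sum_j h_j}\right)$ | $1$ |
| 4) Itakura-Saito divergence | $\dfrac{\sum_j x_jy_j^{-2}h_j}{\sum_j y_j^{-1}h_j}$ | $\dfrac12$ |
| 5) $\alpha$-divergence ($\alpha\ne0$) | $\left(\dfrac{\sum_j (x_j/y_j)^{\alpha}h_j}{\sum_j h_j}\right)^{1/\alpha}$ | $1$ |
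| 6) $\beta$-divergence | $\dfrac{\sum_j x_jy_j^{\beta-1}h_j}{\sum_j y_j^{\beta}h_j}$ | $\dfrac{1}{\max(1,\beta,1-\beta)}$ |
| 7) Log-Quad cost | $\dfrac{\sum_j (x_j/y_j+2x_j)h_j}{\sum_j (1+2y_j)h_j}$ | $\dfrac12$ |
| 8) $\alpha\beta$-Bregman divergence ($\alpha\ge1$, $0<\beta<1$) | $\dfrac{\sum_j x_jq_jh_j}{\sum_j y_jq_jh_j}$ | $\dfrac{1}{\alpha-\beta+1}$ |

As written, rule 3 and rule 5 with $\alpha<0$ require every $x_j$ to be positive. If some $x_j$ is zero, we assign $g$ its limiting value $0$ in these two cases.

The entries of $\boldsymbol{H}$ are updated by applying (1) to the transposed problem $\boldsymbol{X}^T\approx\boldsymbol{H}^T\boldsymbol{W}^T$. The two factors may be updated alternately or simultaneously.

## III. Boundedness by an Invariant Box

Apart from (2), we need only the following property of Table I.

*Lemma 1:* Let $t>0$. If $x_j\le ty_j$ for all $j$, then $0\le g\le t$ for every rule in Table I.

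*Proof:* Fix the $y_j$ and $h_j$. Each $g$ is nonnegative and nondecreasing in every $x_j$. (In rule 5 with $\alpha<0$, the inner and outer powers both reverse the order.) Hence $g$ is at most its value at $(x_1,\dots,x_n)=(ty_1,\dots,ty_n)$. At this point, the quotient of sums in the table equals $\ln t$ in rule 3, $t^{\alpha}$ in rule 5, and $t$ in the other six rules. The value of $g$ there is thus $t$. ■

We can now prove [6, Theorem 1], with an explicit bound.

*Theorem 1:* Let $\epsilon>0$ and $\boldsymbol{X}\in\mathbb{R}_+^{m\times n}$. Suppose that all entries of $\boldsymbol{W}^{(0)}$ and $\boldsymbol{H}^{(0)}$ are at least $\epsilon$, and put

$$B=\max\Bigl(\max_{i,k}W^{(0)}_{ik},\ \max_{k,j}H^{(0)}_{kj},\ \frac1\epsilon\max_{i,j}X_{ij}\Bigr).$$

If $\{(\boldsymbol{W}^{(l)},\boldsymbol{H}^{(l)})\}_{l=0}^{\infty}$ is generated by (1) with any rule in Table I, then all entries of $\boldsymbol{W}^{(l)}$ and $\boldsymbol{H}^{(l)}$ lie in $[\epsilon,B]$ for every $l$. In particular, the sequence is bounded.

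*Proof:* The initial entries lie in $[\epsilon,B]$. Suppose that the current entries do, and consider the update of $W_{ik}$. Put $t=B/W_{ik}\ge1$. For every $j$,

$$x_j\le B\epsilon\le BH_{kj}=tW_{ik}H_{kj}\le ty_j .$$

By Lemma 1 and (2),

$$W_{ik}\,g^{\eta}\le W_{ik}\,t^{\eta}\le W_{ik}\,t=B .$$

Hence $W_{ik}^{\text{new}}\in[\epsilon,B]$. Transposing the problem does not change $B$, so the same holds for the updated entries of $\boldsymbol{H}$. The theorem follows by induction. ■

The proof treats one entry at a time, so it remains valid if the entries are updated in any order, or if the rule is switched within Table I from step to step. For the rules with $\eta=1$, the bound can be attained: if $m=n=r=1$, $W^{(0)}_{11}=H^{(0)}_{11}=\epsilon$ and $X_{11}\ge\epsilon^2$, the first update returns $X_{11}/\epsilon=B$.

The proof also repairs one step of [6]. For Dual I-divergence, the estimate stated there is $W_{ik}\,g<\epsilon^{-1}\prod_jX_{ij}$. This fails for $\epsilon=1$, $\boldsymbol{W}=(1)$, $\boldsymbol{H}=(1,1)$ and $\boldsymbol{X}=(1/2,1/2)$, where the left side is $1/2$ and the right side is $1/4$. Theorem 1 shows that the conclusion of [6] is nevertheless correct.

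We end with a remark that is independent of the proof above. Three further rules are listed in [6] but excluded from its theorem. With $\boldsymbol{Y}=\boldsymbol{WH}$, they have the form (1) with

$$
\begin{aligned}
&\text{Kullback-Leibler:} && g=\frac{\sum_j(x_j/y_j)h_j}{\sum_jh_j}\sum_{a,b}Y_{ab}, && \eta=1,\\
&\gamma\text{-divergence }(\gamma\ne0)\text{:} && g=\frac{\sum_jx_jy_j^{\gamma-1}h_j}{\sum_jy_j^{\gamma}h_j}\cdot\frac{\sum_{a,b}Y_{ab}^{1+\gamma}}{\sum_{a,b}X_{ab}Y_{ab}^{\gamma}}, && \eta=\frac1{1+|\gamma|},\\
&\text{Rényi }(\rho>0,\ \rho\ne1)\text{:} && g=\frac{\sum_j(x_j/y_j)^{\rho}h_j}{\sum_jh_j}\cdot\frac{\sum_{a,b}Y_{ab}}{\sum_{a,b}X_{ab}^{\rho}Y_{ab}^{1-\rho}}, && \eta=\frac1{\max(1,\rho)}.
\end{aligned}
$$

Seki and Takahashi [13] pointed out that the corresponding error functions do not restrain the size of the variables, and proposed replacement rules (see also [7]). Indeed, Theorem 1 does not extend to any of the three. Take $r=1$, $\boldsymbol{X}=(1,0)^T$ and $\boldsymbol{W}=(w,\epsilon)^T$ with $w\ge\epsilon$. Whatever the value of $H_{11}\ge\epsilon$, substitution shows that the second entry of $\boldsymbol{W}$ stays at $\epsilon$ and the first becomes

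$$\varphi(w)=w\bigl(1+(\epsilon/w)^p\bigr)^{\eta}>w,$$

where $p=1+\gamma$ for $\gamma$-divergence and $p=1$ for the other two rules. The successive values of $w$ increase. A finite limit would be a fixed point of the continuous map $\varphi$ on $[\epsilon,\infty)$, which has none, so they tend to infinity. This example uses a zero row of $\boldsymbol{X}$, and we make no claim about these three rules for strictly positive data.

## IV. Conclusions

We have given a short proof of the boundedness theorem of Katayama, Takahashi and Takeuchi, for all eight rules and their full parameter ranges. It uses three facts: $g$ is nondecreasing in the data, $g=t$ when $\boldsymbol{X}=t\boldsymbol{WH}$, and $0<\eta\le1$. Any other update of the form (1) with $g\ge0$ and these three properties leaves the same box invariant.
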